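# Near-Linear MIR Algorithms with Tight Guarantees at Every Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommender system learns about its options only when users try them. Mechanism-informed individual rationality (MIR) protects these users: given everything the system knows, each recommendation must be as good in expectation as a default arm. For $K$ arms with stochastically ordered priors, Bahar et al. [2] give an $O(K\log K)$-time MIR algorithm that is optimal in the limit of infinitely many rounds. We strengthen this result to a guarantee for every horizon, under a weaker assumption and with the same runtime. For rewards in $[-H,H]$ and every $T$, our algorithm's welfare is within $2(K-1)H/T$ of that of the best MIR algorithm designed for $T$ rounds. A similar bound holds for unbounded rewards. Our algorithm uses only the prior means, and no such algorithm achieves a smaller constant. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm achieves $K^{1-\varepsilon}H/T$, even if it knows the priors and the horizon. We also show that for Gaussian priors the optimal welfare approaches its limit at rate $\ln T/T$, and we find the exact constant.

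## 1 Introduction

Multi-armed bandits model a decision maker who learns the value of an action by taking it. In a recommender system the actions are taken by users, so each experiment is paid for by one person and benefits those who arrive later. Kremer et al. [7] initiated the study of mechanisms that persuade self-interested agents to run such experiments.

Persuasion relies on the agent knowing less than the mechanism. Bahar et al. [1] proposed a guarantee that does not, now called *mechanism-informed individual rationality* (MIR). In each round, the recommended lottery over arms must match a default arm in expectation, conditioned on the mechanism's information. An arm that looks worse than the default can then be tried only in a lottery with an arm that looks better. The planning algorithm of [1] takes time exponential in the number of arms $K$. In subsequent work [2], the same authors assumed that the a priori inferior arms are stochastically ordered. They obtained an asymptotically optimal algorithm, IREGB, with runtime $O(K\log K)$.

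Asymptotic optimality says little about any given horizon $T$. The finite-time bound for IREGB [2, Proposition 3] involves $\mathbb E[1/\delta]$, where $\delta$ is the best positive reward of an a priori superior arm. This expectation is infinite for Gaussian priors. Moreover, for every large $T$ there is a three-arm instance on which IREGB earns almost nothing while the optimal welfare is about $1/2$ (Example 1). A small positive reward permits only slow exploration, and the limit $T\to\infty$ ignores speed. In this paper, we show that sorting the arms by their means also handles speed, at all horizons simultaneously.

### 1.1 Our Contribution

We analyze a modification of IREGB that we call SEMA (Algorithm 1). Our benchmark $\mathrm{OPT}_T$ is the best welfare of a MIR algorithm that knows the priors and $T$ and has unlimited computing power.

**Theorem 1 (Informal version of Theorem 3).** *Under a condition strictly weaker than stochastic order, SEMA takes $O(K\log K)$ time for preprocessing and $O(1)$ time per round. For rewards in $[-H,H]$, its welfare is at least $\mathrm{OPT}_T-2(K-1)H/T$ for every $T$.*

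The formal version requires only integrable rewards. Letting $T\to\infty$ in it recovers the main result of [2] for a larger class of priors. We complement it with three results.

- The constant $2(K-1)$ is optimal among algorithms that, like IREGB and SEMA, use only the means of the priors (Theorem 5).
- Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm replaces it with $K^{1-\varepsilon}$ (Theorem 6).
- For priors that are smooth at zero, $\mathrm{OPT}_\infty-\mathrm{OPT}_T=(\kappa+o(1))\ln T/T$ for an explicit $\kappa$ (Theorem 4).

Both lower bounds hold under the stochastic order assumption of [2]. Our main technical tool is an auxiliary problem in which rounds that reveal a new arm are free. We solve it through an Exchange Lemma, which yields a Lagrange multiplier for the MIR constraint in every state.

### 1.2 Related Work

Incentivized exploration originates with Kremer et al. [7] and Mansour et al. [8]. Recent papers relax its assumptions about what agents know and believe [3, 9]. These works constrain recommendations through the agents' information, whereas MIR uses the mechanism's.

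The closest works to ours are [1] and [2]. We take from them the model, the zero-mean lotteries over two arms, and the use of a revealed positive reward to finance further exploration. The first phase of SEMA is the policy OGP of [2]. For integer rewards bounded by $H$, both papers come within $O(KH^2/T)$ of the limiting optimum, since a positive reward is then at least $1$. For real rewards no uniform bound against that benchmark is possible (Example 1), so we need an upper bound on $\mathrm{OPT}_T$ itself. We know of no earlier efficient MIR algorithm whose gap to $\mathrm{OPT}_T$ vanishes uniformly over bounded, stochastically ordered priors.

We borrow two techniques. Representing a lottery as a race between exponential variables is due to Kaminsky et al. [6]; see also [10, Proposition 4.1 and Remark 4.2]. The order invariance that it yields corresponds to the Equivalence Lemma of [2]. Interchange arguments based on a monotone antisymmetric function follow Shanthikumar and Yao [11]. Our hardness result reduces from min sum vertex cover [4]. For background on index policies, see [5].

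## 2 Problem Statement

We use the model of [2] with agents who follow recommendations. There is a set $A$ of $K$ arms. Their rewards $X_a$ are independent and integrable, with means $\mu_a\ne0$. Each reward is drawn once and is revealed when the arm is first pulled. An additional default arm pays $0$.

Let $\mathrm{pos}(A)$ and $\mathrm{neg}(A)$ be the arms with positive and negative means, which we call *positive* and *negative* arms. We assume $\mathrm{pos}(A)\neq\emptyset$, as otherwise nothing can be explored. Write $\mathrm{neg}(A)=\{1,\dots,n\}$ and $c_j=-\mu_j$, indexed so that $c_1\le\dots\le c_n$. Let $C=\sum_jc_j$ and $Y_a=X_a\vee0$, where $\vee$ denotes the maximum.

In round $t$, an algorithm with information $\mathcal I_t$ chooses a *portfolio* $p$, which is a distribution over $A$ and the default arm. An arm is drawn from $p$ and pays $r^t$. The algorithm is *MIR* if it always satisfies
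$$\sum_a p(a)\,\mathbb E[X_a\mid\mathcal I_t]\ge0 .$$
Its welfare is $SW_T=\frac1T\mathbb E\sum_{t\le T}r^t$. Let $\mathrm{OPT}_T$ be the supremum of $SW_T$ over MIR algorithms, and let $\mathrm{OPT}_\infty=\lim_T\mathrm{OPT}_T$.

Suppose an arm has conditional mean $v\ge0$ and $j$ is an unexplored negative arm. To *mix* them is to draw $j$ with probability $v/(v+c_j)$, and the first arm, called the *anchor*, otherwise. This portfolio has mean zero.

### 2.1 Example

IREGB first mixes unexplored positive arms with the negative arms in index order. When the positive arms run out, it fixes the best explored arm as its anchor, provided that arm's reward is positive. It mixes this anchor with the remaining arms until all are explored, and then exploits the best arm.

**Example 1.** Fix $T\geq 2$. One positive arm pays $T^{-2}$ surely. Two negative arms take values in $\{-1,1\}$, with $c_1=T^{-3/2}$ and $c_2=1/2$. They are stochastically ordered.

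With probability at least $1-T^{-1/2}$, IREGB draws the positive arm first and fixes it as its anchor. It then explores arm $2$ within $T$ rounds with probability at most $2/T$, and until that happens its portfolios have mean zero. Hence $SW_T(\mathrm{IREGB})\le T^{-1/2}+2/T$. In contrast, one can explore arm $1$ in $O(\sqrt T)$ expected rounds and exploit it if it pays $1$. Thus $\mathrm{OPT}_T\ge\frac12-o(1)$.

Now delete arm $1$. Every MIR portfolio explores arm $2$ with probability at most $2T^{-2}$. So $\mathrm{OPT}_T\le T^{-2}+2/T$, while the same instance has $\mathrm{OPT}_\infty\ge1/4$. Therefore no algorithm approaches $\mathrm{OPT}_\infty$ uniformly over instances.

### 2.2 Scaled Stochastic Order

**Assumption 1.** For negative arms $j,k$ with $c_j\le c_k$ and every $z\ge0$,
$$\frac{\Pr(X_j>z)}{c_j}\ \ge\ \frac{\Pr(X_k>z)}{c_k}.$$

Stochastic order, assumed in [2], requires $\Pr(X_j>z)\ge\Pr(X_k>z)$ for all real $z$, and so implies Assumption 1. Neither condition restricts the positive arms.

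Assumption 1 is strictly weaker. It covers Gaussians whose variances decrease together with their means, although Gaussians with different variances are never stochastically ordered. It also allows the arm with the lower mean to win more often. For instance, $X_1$ may be $1$ with probability $1/5$ and $-1/2$ otherwise, while $X_2$ is $1$ with probability $1/2$ and $-2$ otherwise.

## 3 An Auxiliary Problem with Free Exploration Rounds

Subsection 3.1 presents the algorithm and its auxiliary value. Subsection 3.2 compares the negative arms, and Subsection 3.3 uses this comparison to price the MIR constraint.

### 3.1 The Algorithm and Its Auxiliary Value

A *state* is a triple $s=(x,Q,U)$. Here $x\ge0$ is the best known reward, counting the default arm, and $Q$ and $U$ are the unexplored positive and negative arms. The initial state is $s_0=(0,\mathrm{pos}(A),\mathrm{neg}(A))$.

> **Algorithm 1: Sorted Exploration with a Moving Anchor (SEMA)**
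>
> Sort the negative arms by decreasing mean. In each round, at state $(x,Q,U)$:
> 1. If $Q\ne\emptyset$, the anchor is the first arm of $Q$ in an arbitrary fixed order. Otherwise it is an arm known to pay $x$.
> 2. If $U\ne\emptyset$, mix the anchor with $\min U$. Otherwise pull the anchor.

SEMA is MIR by construction. It differs from IREGB only after $Q$ is exhausted: it keeps to the sorted order, and it moves its anchor whenever it finds a better arm.

Call a round a *repeat* if the drawn arm is the default arm or was explored earlier. At most $K$ rounds are not repeats. Under SEMA, repeats occur only when $Q=\emptyset$, and each pays the current $x$.

Let $\Phi_t(s)$ be the expected total reward of the first $t$ repeats of SEMA started at $s$, and let $V_t(x,U)=\Phi_t(x,\emptyset,U)$. Then $V_0=0$ and $V_t(x,\emptyset)=tx$. For $t\ge1$ and $j=\min U$,
$$V_t(x,U)=\frac{c_j}{x+c_j}\big(x+V_{t-1}(x,U)\big)+\frac{x}{x+c_j}\,\mathbb E\,V_t(x\vee X_j,U\setminus\{j\}).\tag{1}$$

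### 3.2 The Exchange Lemma

We work with measurable functions $f(x,U)$ of at most linear growth in $x$. For $k\in U$, define
$$S_kf(x,U)=\mathbb Ef(x\vee X_k,U\setminus\{k\}),\qquad D_kf(x,U)=\frac{S_kf(x,U)-f(x,U)}{c_k}.$$
Thus $D_kf$ is the gain from revealing arm $k$, per unit of its expected loss.

For $k\notin U$, let $D_kf(x,U)=D_lf(x,U)$, where $l$ is the smallest element of $U$ above $k$. If there is no such element, let $D_kf(x,U)=0$. In particular, $D_1$ always refers to $\min U$, and (1) becomes
$$V_t-V_{t-1}=x\,(1+D_1V_t).\tag{2}$$

**Lemma 1 (Exchange Lemma).** *Under Assumption 1, $D_1V_t\ge D_2V_t\ge\dots\ge D_nV_t\ge0$ for every $t$.*

The difficulty is that a revealed reward both pays off and speeds up all later exploration. Appendix A treats the two effects together by studying the time at which the best known reward first exceeds a given level.

### 3.3 Pricing the MIR Constraint

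**Theorem 2.** *Under Assumption 1, for every state $s=(x,Q,U)$ and every $t\ge0$ there is $\lambda\ge0$ with the following properties.*

*(a) If $a$ is unexplored and $s'$ is the state after pulling it, then $\mathbb E\,\Phi_t(s')\le\Phi_t(s)-\lambda\mu_a$.*

*(b) If $t\ge1$, then $x+\Phi_{t-1}(s)\le\Phi_t(s)-\lambda x$.*

**Proof Overview.** For $Q=\emptyset$, take $\lambda=D_1V_t(x,U)$. Then (a) follows from the Exchange Lemma, and (b) is Equation (2). Using up a positive arm acts on value functions as an averaging operator that commutes with every $D_k$. It therefore preserves these inequalities. The full proof is in Appendix B.

## 4 From the Auxiliary Problem to Every Horizon

### 4.1 The Main Guarantee

**Theorem 3.** *Under Assumption 1, SEMA is MIR and takes $O(K\log K)$ time for preprocessing and $O(1)$ time per round. For every $T\ge1$,*
$$SW_T(\mathrm{SEMA})\ \ge\ \mathrm{OPT}_T-\frac{(K-1)\,\mathrm{OPT}_\infty+C}{T}.$$
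*If all rewards lie in $[-H,H]$, the error term is at most $2(K-1)H/T$.*

**Proof.** The MIR property and the runtime are immediate.

*Step 1: from any state $s$, a MIR algorithm earns at most $\Phi_t(s)$ in expectation over $t$ rounds.* We use induction on $t$, the case $t=0$ being trivial. Take $\lambda$ from Theorem 2. We claim that pulling any arm with conditional mean $\bar\mu$ leads to a state $s'$ with
$$\bar\mu+\mathbb E\,\Phi_{t-1}(s')\le\Phi_t(s)-\lambda\bar\mu.\tag{3}$$
For a known arm we have $s'=s$ and $\bar\mu\le x$, so (3) follows from (b). For an unexplored arm, let $x'$ be the new best reward, so that $\bar\mu\le\mathbb Ex'$. Applying (b) at $s'$ gives $x'+\Phi_{t-1}(s')\le\Phi_t(s')$, and (a) then gives (3).

Now average (3) over a MIR portfolio. The average of $\bar\mu$ is nonnegative, so the right-hand side averages to at most $\Phi_t(s)$. This completes the induction.

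*Step 2: the first round.* Write $\Phi_t=\Phi_t(s_0)$ and $\mu^*=\max_a\mu_a$. The first round pays at most $\mu^*$ in expectation. The only known arm at $s_0$ is the default arm, which has mean $0$ and leaves the state unchanged. Hence (a) gives $\mathbb E\,\Phi_{T-1}(s')\le\Phi_{T-1}$ for every MIR portfolio. By Step 1,
$$T\cdot\mathrm{OPT}_T\le\mu^*+\Phi_{T-1}.\tag{4}$$

*Step 3: the reward of SEMA.* Let $T\ge K$. The first $T$ rounds contain at least $T-K$ repeats, and repeats pay nonnegative rewards. The event that $a$ is first pulled in a given round is independent of $X_a$. So the other rounds contribute $\sum_a\mu_a\Pr(a\text{ is explored by round }T)$. Every positive arm is explored by round $K$, and therefore
$$T\cdot SW_T(\mathrm{SEMA})\ge\Phi_{T-K}+\mu^*-C.\tag{5}$$

*Step 4: combining the bounds.* The increment $\Phi_t-\Phi_{t-1}$ is the expected reward of the $t$-th repeat. It is nondecreasing in $t$, with a limit $W\le\mathbb E\max_aY_a$. By (4) and (5), $\mathrm{OPT}_\infty$ exists and equals $W$.

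For $T\ge K$, subtract (5) from (4) and use $\Phi_{T-1}-\Phi_{T-K}\le(K-1)W$. For $T<K$, Step 1 gives $T\cdot\mathrm{OPT}_T\le\Phi_T\le(K-1)W$, while $SW_T(\mathrm{SEMA})\ge0$. Finally, bounded rewards give $W\le H$ and $C\le(K-1)H$. ∎

### 4.2 Convergence Rate

Inequalities (4) and (5) determine $T\cdot\mathrm{OPT}_T$ up to an additive constant. This lets us compute how fast the optimum itself converges.

Let $F_a$ be the distribution function of $X_a$, and let $U_j=\{j,\dots,n\}$. Let $\pi_j$ be the probability that $U=U_j$ when SEMA explores its last positive arm. Define
$$G_j=\prod_{a\in A\setminus U_j}F_a,\qquad \Lambda_j=\sum_{k=j}^n c_k\Big(\prod_{l=j}^{k-1}F_l(0)\Big)\,\mathbb E\max_{l\in U_k}Y_l .$$

**Theorem 4.** *Suppose Assumption 1 holds and every $F_a$ has a finite right derivative at $0$. Let $g_j$ be the right derivative of $G_j$ at $0$, and let $\kappa=\sum_{j=1}^n\pi_jg_j\Lambda_j$. Then*
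$$\mathrm{OPT}_T=\mathrm{OPT}_\infty-(\kappa+o(1))\frac{\ln T}{T},$$
*and the same expansion holds for $SW_T(\mathrm{SEMA})$.*

The proof is in Appendix C. For Gaussian priors with at least one negative arm, $\kappa>0$. Every MIR algorithm then trails $\mathrm{OPT}_\infty$ by $\Omega(\ln T/T)$, while SEMA trails $\mathrm{OPT}_T$ by only $O(1/T)$.

## 5 Lower Bounds

Call an instance *simple* if its rewards are finitely supported in $[-1,1]$ and its negative arms are identically distributed. Simple instances satisfy the stochastic order assumption of [2]. Call an algorithm *mean-based* if its choices depend only on $T$, the means and the observed history.

**Theorem 5.** *Fix $K\ge2$ and $\varepsilon>0$. For all sufficiently large $T$, every mean-based MIR algorithm has a simple $K$-arm instance on which*
$$SW_T\le\mathrm{OPT}_T-\frac{2(K-1)-\varepsilon}{T}.$$

An algorithm that reads the full priors can approach $\mathrm{OPT}_T$ by dynamic programming. The next theorem shows that an efficient one cannot do much better than SEMA.

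**Theorem 6.** *Fix $\varepsilon\in(0,1)$. Suppose a MIR algorithm receives the priors and $T$, runs in time polynomial in $T$ and the input length, and guarantees $SW_T\ge\mathrm{OPT}_T-K^{1-\varepsilon}/T$ on simple instances. Then $\mathrm{NP}\subseteq\mathrm{BPP}$.*

Both proofs are in Appendix D.

## 6 Conclusion and Discussion

Under Assumption 1, one sort of the arms gives a MIR algorithm whose total reward is within $2(K-1)H$ of the optimum at every horizon. Since SEMA does not use $T$, the guarantee extends to discounting. Any nonincreasing, summable sequence of round weights starting at $1$ is a mixture of finite horizons, so the same additive bound holds for the weighted total reward. We have treated only agents who follow recommendations, and have not revisited the incentive-compatible mechanism of [2].

### 6.1 Open Problem: Ordering the Positive Arms

The reduction behind Theorem 6 uses positive arms that are not stochastically ordered. We do not know whether $\mathrm{OPT}_T$ can be attained efficiently when all arms are ordered.

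## A Proof of the Exchange Lemma

### A.1 Preliminaries

Give each arm $l\in U$ an independent exponential *workload* $w_l$ with mean $c_l$. Starting from $(x,U)$, process the workloads in index order, at a speed equal to the current best reward. Completing $w_l$ reveals $X_l$. Let $x(u)$ be the best reward at time $u$, and let $\Gamma_t$ be the $t$-th point of an independent unit-rate Poisson process. Then
$$V_t(x,U)=\mathbb E\int_0^{\Gamma_t}x(u)\,du.\tag{6}$$
This is clear if $t=0$ or $U=\emptyset$. Otherwise let $j=\min U$. The first Poisson point or completion occurs after expected time $c_j/(x+c_j)$, and it is a completion with probability $x/(x+c_j)$. By memorylessness, the right-hand side of (6) satisfies (1). So (6) follows by induction on $t+|U|$.

Fix a level $z\ge0$, and let $\tau(x,U)\in[0,\infty]$ be the first time that $x(u)>z$. Define $\sigma(x)=1/x$ for $x\le z$, with $1/0=\infty$, and $\sigma(x)=0$ for $x>z$. Then $\tau(x,\emptyset)$ is $0$ if $x>z$ and $\infty$ otherwise. For $j=\min U$,
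$$\tau(x,U)=w_j\,\sigma(x)+\tau(x\vee Y_j,U\setminus\{j\}).\tag{7}$$
For every realization, $\tau$ is nonincreasing in $x$.

Let $h(u)=\mathbb E(\Gamma_t-u)^+$, with $h(\infty)=0$, and let $v_z(x,U)=\mathbb E\,h(\tau(x,U))$. By (6) and Tonelli's theorem, $V_t=\int_0^\infty v_z\,dz$. It therefore suffices to prove Lemma 1 for $v=v_z$. The function $h$ is bounded, convex and nonincreasing, which gives the following fact.

**Observation 1.** *For $u\le u'$ and $r$ in $[0,\infty]$, the difference $h(u+r)-h(u'+r)$ is nonincreasing in $u$ and in $r$.*

For a pair $j<k$, put $\theta=c_j/c_k$. We write $\succeq$ for first-order stochastic dominance and use two further facts.

- **Splitting.** The variable that equals $w_j$ with probability $\theta$ and $w_j+w_k$ otherwise has the law of $w_k$. Indeed, its Laplace transform is $\frac1{1+c_j\xi}\big(\theta+\frac{1-\theta}{1+c_k\xi}\big)=\frac1{1+c_k\xi}$.
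- **Thinning.** Let $Z$ equal an independent copy of $Y_k$ with probability $\theta$, and $0$ otherwise. Assumption 1 says exactly that $Y_j\succeq Z$.

### A.2 Inserting an Arm at the Front

**Lemma 2.** *If $j$ is smaller than every element of $U$, then $\tau(x,U)\succeq\tau(x,U\cup\{j\})$ for all $x\geq 0$.*

**Proof.** If $x>z$, both times are $0$. Assume $x\le z$ and use induction on $|U|$. If $U=\emptyset$, the left-hand side is infinite.

Otherwise let $k=\min U$. By (7) and splitting, $\tau(x,U)$ is distributed as $w_j\sigma(x)$ plus an independent variable. That variable equals $\tau(x\vee Y_k,U\setminus\{k\})$ with probability $\theta$ and $\tau(x,U)$ otherwise. The induction hypothesis gives $\tau(y,U\setminus\{k\})\succeq\tau(y,U)$ for every $y$. Using this, and then thinning and monotonicity,
$$\tau(x,U)\ \succeq\ w_j\sigma(x)+\tau(x\vee Z,U)\ \succeq\ w_j\sigma(x)+\tau(x\vee Y_j,U)=\tau(x,U\cup\{j\}).\qquad∎$$

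### A.3 Proof of Lemma 1

Revealing $k\in U$ in advance removes one workload and lowers no speed. Thus $\tau(x\vee Y_k,U\setminus\{k\})\le\tau(x,U)$ for every realization, and $D_kv\ge0$.

It remains to show $D_jv\ge D_kv$ for consecutive elements $j<k$ of $U$. Multiplying by $c_j$, we must show
$$S_jv-\theta\,S_kv-(1-\theta)\,v\ \ge\ 0\quad\text{at }(x,U).\tag{8}$$

**Step 1: a common representation.** Let $L$ and $R$ be the elements of $U$ below $j$ and above $k$, respectively. Condition on $w_j$ and on the workloads and rewards of $L$. Let $y$ be the maximum of $x$ and the rewards of $L$. For $a\ge0$, define:

- $\alpha(a)$, the time spent on $L$ and on the workload $w_j$, computed as in (7) with initial best reward $x\vee a$;
- $\beta(a)=\tau(y\vee a,R)$;
- $\gamma(a)=\tau(y\vee a,R\cup\{k\})$.

All three are nonincreasing in $a$, and $\alpha$ is deterministic under the conditioning. The functions $\beta$ and $\gamma$ are independent of $Y_j$, and $\beta$ is also independent of $Y_k$. The terms of (8) are the averages, over the conditioning, of
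$$\begin{aligned}
v&:\quad \mathbb E\,h\big(\alpha(0)+\gamma(Y_j)\big),\\
S_kv&:\quad \mathbb E\,h\big(\alpha(Y_k)+\beta(Y_j\vee Y_k)\big),\\
S_jv&:\quad \theta\,\mathbb E\,h\big(\alpha(Y_j)+\beta(Y_j\vee Y_k)\big)+(1-\theta)\,\mathbb E\,h\big(\alpha(Y_j)+\gamma(Y_j)\big).
\end{aligned}$$
The last line applies splitting to the workload of $k$. Define
$$\begin{aligned}
\phi(a,b)&=\mathbb E\big[h(\alpha(a)+\beta(a\vee b))-h(\alpha(b)+\beta(a\vee b))\big],\\
\psi(a)&=\mathbb E\big[h(\alpha(a)+\gamma(a))-h(\alpha(0)+\gamma(a))\big].
\end{aligned}$$
It suffices to prove that
$$\theta\,\mathbb E\,\phi(Y_j,Y_k)+(1-\theta)\,\mathbb E\,\psi(Y_j)\ge0.\tag{9}$$

**Step 2: properties of $\phi$ and $\psi$.**

1. By definition, $\phi(a,b)=-\phi(b,a)$ and $\psi(0)=0$.
2. The function $\phi(\cdot,b)$ is nondecreasing. On $[0,b]$ only $\alpha(a)$ varies. On $[b,\infty)$ we have $\alpha(a)\le\alpha(b)$, and Observation 1 applies. The same observation shows that $\psi$ is nondecreasing.
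3. We have $\psi(a)\ge\phi(a,0)$. Indeed, Lemma 2 gives $\beta(a)\succeq\gamma(a)$, and $h(\alpha(a)+r)-h(\alpha(0)+r)$ is nonincreasing in $r$.

**Step 3: thinning.** By property 2, replacing $Y_j$ with $Z$ does not increase the left-hand side of (9). By property 1, $\mathbb E\,\phi(Y_k',Y_k)=0$ for an independent copy $Y_k'$ of $Y_k$. The left-hand side of (9) is therefore at least
$$\theta(1-\theta)\,\mathbb E\,\phi(0,Y_k)+(1-\theta)\theta\,\mathbb E\,\psi(Y_k)=\theta(1-\theta)\,\mathbb E\big[\psi(Y_k)-\phi(Y_k,0)\big].$$
This is nonnegative by property 3. ∎

## B Proof of Theorem 2

For a positive arm $i$, let $S_if(x,U)=\mathbb Ef(x\vee X_i,U)$. By independence, these operators commute with one another and with every $D_k$. If $n=0$, read $D_1$ as the zero operator.

**Step 1: $D_kD_1=D_1D_k$.** Evaluate both sides at $(x,U)$. If $U$ has no element at least $k$, both vanish. If $\min U\ge k$, the operators $D_1$ and $D_k$ agree on all subsets of $U$. Otherwise let $j=\min U<k$, and let $l$ be the smallest element of $U$ that is at least $k$. Both sides then equal $(S_jS_lf-S_jf-S_lf+f)/(c_jc_l)$.

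**Step 2: using up a positive arm.** The equation $(I-\mu_iD_1)g=f$ says that $g(x,\emptyset)=f(x,\emptyset)$ and that, for $j=\min U$,
$$g(x,U)=\frac{c_j}{\mu_i+c_j}f(x,U)+\frac{\mu_i}{\mu_i+c_j}S_jg(x,U).$$
It has a unique solution, by induction on $|U|$. Define $J_i=(I-\mu_iD_1)^{-1}S_i$.

The displayed recursion describes SEMA while its anchor is $i$. Hence $J_if(x,U)=\mathbb Ef(x',U')$, where $(x',U')$ is the pair reached just after $i$ is explored. In particular, $x'\ge x$.

By Step 1, the operators $J_i$ commute with one another and with every $D_k$. Writing $J_Q=\prod_{i\in Q}J_i$, we have $\Phi_t(x,Q,U)=J_QV_t(x,U)$.

**Step 3: the multiplier.** Let $\lambda=D_1J_QV_t(x,U)=J_QD_1V_t(x,U)$. It is nonnegative by Lemma 1.

For $k\in U$, Lemma 1 gives $D_kJ_QV_t=J_QD_kV_t\le\lambda$ at $(x,U)$. Since $c_k=-\mu_k$, this is (a) for arm $k$. For $i\in Q$, the identity $S_iJ_{Q\setminus\{i\}}V_t=(I-\mu_iD_1)J_QV_t$ gives (a) with equality.

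Finally, let $(x',U')$ be the pair reached when $Q$ is exhausted. By (2), $x'\ge x$ and $D_1V_t\ge0$,
$$\Phi_t(s)-\Phi_{t-1}(s)=\mathbb E\big[x'\,(1+D_1V_t(x',U'))\big]\ge x(1+\lambda),$$
which is (b). ∎

## C Proof of Theorem 4

By (4) and (5), both $T\cdot\mathrm{OPT}_T$ and $T\cdot SW_T(\mathrm{SEMA})$ equal $\Phi_T+O(1)$. So we estimate $TW-\Phi_T$, where $W=\mathrm{OPT}_\infty$ is the expected limit of the best known reward under SEMA.

While $Q\neq\emptyset$, the draws of SEMA do not depend on rewards. Given that this phase ends with $U=U_j$, the best known reward thus has distribution function $G_j$ on $[0,\infty)$. If the phase ends with $x=0$ or $U=\emptyset$, the best reward never changes again. By (6),
$$TW-\Phi_T=\sum_{j=1}^n\pi_j\int_{(0,\infty)}\rho_{j,T}(y)\,dG_j(y),\qquad \rho_{j,T}(y)=\mathbb E\int_0^{\Gamma_T}\big(x(\infty)-x(u)\big)\,du,$$
where the process starts at $(y,U_j)$.

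Let $M=\max_{l\in U_j}Y_l$ and $w=\sum_{l\in U_j}w_l$. The integrand $x(\infty)-x(u)$ is at most $M$, and it vanishes after time $w/y$. Hence
$$\rho_{j,T}(y)\le\mathbb E[M]\,\min(T,C/y).\tag{10}$$

Now let $y\to0$ and $yT\to\infty$. With probability tending to one, $\Gamma_T\ge w/y$. On that event, $y$ times the time integral equals
$$\sum_{k\in U_j}w_k\,\frac{y}{y_k}\,\big(x(\infty)-y_k\big),\qquad\text{where } y_k=y\vee Y_j\vee\dots\vee Y_{k-1}.$$
The $k$-th term tends to $w_k\max_{l\in U_k}Y_l$ if $Y_j=\dots=Y_{k-1}=0$, and to $0$ otherwise. In all cases $y$ times the integral is at most $Mw$. Dominated convergence gives $y\,\rho_{j,T}(y)\to\Lambda_j$.

Put $\ell=\sqrt{\ln T}$. By (10), the ranges $y\le\ell/T$ and $y>1/\ell$ each contribute $O(\ell)$. On the remaining range, $\rho_{j,T}(y)=(\Lambda_j+o(1))/y$ uniformly. Since $G_j(y)-G_j(0)=(g_j+o(1))y$ as $y\downarrow0$, integration by parts gives
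$$\int_{(\ell/T,\,1/\ell]}\frac{dG_j(y)}{y}=(g_j+o(1))\ln T .$$
Summing over $j$ completes the proof. ∎

## D Proofs of Statements from Section 5

### D.1 Proof of Theorem 5

Let $\eta\in(0,1/2)$ and $n=K-1$. We use two instances, each with one positive arm that pays $1-\eta$ surely.

- In instance I, each negative arm pays $0$ with probability $2\eta$ and $-1$ otherwise.
- In instance II, each negative arm pays $1$ with probability $\eta$ and $-1$ otherwise.

The means agree. Consider the *null run*, which uses the same coins as the real run but has every negative arm pay $-1$. It has the same law in both instances and is independent of the real rewards. Let $\zeta$ be the probability that it leaves some negative arm unexplored.

Suppose $\zeta\ge\eta$, and take instance II. With probability at least $\eta^2(1-\eta)^{n-1}$, the null run misses an arm, the first missed arm pays $1$, and all other negative arms pay $-1$. The real run is then the null run, and every round pays at least $\eta$ less than $\max_aX_a$.

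On the other hand, SEMA explores a new arm with probability at least $1/3$ per round until none remain. It earns a nonnegative expected reward meanwhile, so $T\cdot\mathrm{OPT}_T\ge T\,\mathbb E\max_aX_a-3K$. Thus
$$T(\mathrm{OPT}_T-SW_T)\ge T\eta^2(1-\eta)^{n-1}-3K,$$
which exceeds $2K$ for large $T$.

Suppose $\zeta<\eta$, and take instance I. No arm pays more than $1-\eta$, and $\mathrm{OPT}_T=1-\eta$. With probability at least $(1-\eta)(1-2\eta)^n$, the algorithm pulls all $n$ negative arms and receives $-1$ from each. Thus
$$T(\mathrm{OPT}_T-SW_T)\ge(1-\eta)(1-2\eta)^n(2-\eta)\,n .$$
This is at least $2n-\varepsilon$ if $\eta$ is chosen small enough. ∎

### D.2 Proof of Theorem 6

Notation in this subsection is local. Take a graph with vertex set $P$, $m=|P|$ vertices and $e\ge1$ edges. For an ordering of $P$, let $Q_r$ be the set of vertices in positions $r,\dots,m$, and let $e(Q_r)$ count the edges inside it. The *cost* of the ordering is $\sum_re(Q_r)$, which is the sum over edges of the position of the earlier endpoint. Computing the minimum cost, $\mathrm{cost}^*$, is the min sum vertex cover problem and is NP-hard [4].

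**Step 1: the positive arms.** Set
$$L=9e+3,\qquad p=\frac1{100\,m^4eL^2},\qquad q=1-p,\qquad B=\frac{eL^2}{p^2}.$$
Split $[1/2,1)$ into $3e$ equal half-open intervals $I_1,\dots,I_{3e}$, from left to right. For each vertex $i$, define $d_i\in\mathbb Z^{3e}$ as follows. The $b$-th edge owns coordinates $3b-2,3b-1,3b$. There, one of its endpoints has entries $(1,-2,1)$, the other has $(-1,2,-1)$, and all other vertices have zeros.

Vertex $i$ becomes an arm with reward in $\{0\}\cup[1/2,1]$, defined by
$$\Pr(X_i>z)=\begin{cases}p&0\le z<1/2,\\ p\,(L-3u+d_{i,u})/L& z\in I_u,\\ 0& z\ge1.\end{cases}$$
This tail is nonnegative and nonincreasing, because $|d_{i,u}|\le2$ and consecutive entries of $d_i$ differ by at most $3$.

The vector $(1,-2,1)$ is orthogonal to every arithmetic progression. Hence all these arms have the same mean $\mu>0$. For the same reason, there is a constant $\beta$ such that for $i\ne i'$,
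$$\int_0^1\Pr(X_i>z)\Pr(X_{i'}>z)\,dz=\beta-\frac{\mathbf 1\{ii'\text{ is an edge}\}}{B}.$$
Let $M(Q)=\mathbb E\max_{i\in Q}X_i$. The Bonferroni inequalities give
$$0\le M(Q)-\Big(|Q|\mu-\tbinom{|Q|}2\beta+\frac{e(Q)}B\Big)\le m^3p^3.$$
For an ordering, define $\Psi=\sum_rq^{r-1}M(Q_r)$, and let $\Psi^*$ be its minimum over orderings. We have $m^4p^3=1/(100B)$ and $\sum_r(1-q^{r-1})e(Q_r)\le m^2ep\le1/100$. Therefore
$$\Big|\Psi^*-\Psi_0-\frac{\mathrm{cost}^*}{B}\Big|\le\frac1{50B},\qquad\text{where }\ \Psi_0=\sum_rq^{r-1}\Big((m-r+1)\mu-\tbinom{m-r+1}2\beta\Big).\tag{11}$$

**Step 2: the negative arms and the horizon.** Let $s=\lceil4/\varepsilon\rceil$, $\Delta=B^s$ and $n=B^2\Delta$. Add $n$ negative arms. Each pays $1/2$ with probability $n^{-2}$, and otherwise pays the constant in $(-1,0)$ that makes its mean $-\mu/\Delta$. Set
$$T=\lceil2n^2/q^m\rceil,\qquad \Lambda=\frac{Tq^m}{2n^2}\in[1,2].$$
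The instance is simple, and both its size and $T$ are polynomial in $m$. Let $X^*=\max_{i\in P}X_i$. The next two steps show that
$$\big|\,T\cdot\mathrm{OPT}_T-T\,M(P)-\Delta(m\Lambda-\Psi^*)\,\big|\le\frac{\Delta}{10B}.\tag{12}$$

**Step 3: the upper bound in (12).** Fix a MIR algorithm. Its *null run* uses the same coins as the real run, but every arm pays its lowest value. The null run is independent of the real rewards. The two runs pull the same arms up to and including the first pull that reveals a positive reward.

Order $P$ by when its arms are explored in the null run, completing the order by a fixed rule if the horizon ends first. *Epoch $r$* consists of the rounds after the $(r-1)$-th of these explorations, up to and including the $r$-th or the end of the horizon. Let $N_r$ be the number of negative arms explored in epoch $r$.

In the null run no known reward is positive. So in each round, MIR makes exploring a negative arm at most $\Delta$ times as likely as exploring a positive arm. Summing over the rounds of epoch $r$, the expectation of $N_r$ given the history before that epoch is at most $\Delta$. No negative arm is explored after epoch $m$.

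We now bound the real run's total reward.

- If $X^*>0$, every round pays at most $X^*$. Suppose also that no negative arm pays $1/2$ and that all arms of $P\setminus Q_r$ pay $0$. Then the real run includes the $N_r$ explorations of epoch $r$, and each pays less than $0$.
- If $X^*=0$, the total is at most $T/2$. It is positive only if some negative arm explored in the null run pays $1/2$.

With probability at least $1-1/n$, no negative arm pays $1/2$. By independence and a union bound,
$$T\cdot SW_T\le T\,M(P)+\sum_r\mathbb E\Big[N_r\Big(\Lambda-\big(1-\tfrac1n\big)q^{r-1}M(Q_r)\Big)\Big].$$
The coefficient of $N_r$ is nonnegative and is determined before epoch $r$, so we may replace $N_r$ with $\Delta$. The result is at most $T\,M(P)+\Delta(m\Lambda-\Psi^*)+\Delta m/n$. Since $m/n\le1/(10B)$, the upper bound follows.

**Step 4: the lower bound in (12).** Take an ordering that attains $\Psi^*$, and consider the following MIR algorithm. It mixes the first unexplored positive arm with an unexplored negative arm, until a positive reward appears or one kind of arm runs out. It then pulls each remaining positive arm once, and finally exploits the best known arm. The rounds before exploitation have nonnegative expected total reward.

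Generate the draws from independent geometric variables $N_1,\dots,N_m$ with mean $\Delta$, where $N_r$ counts the negative draws made with the $r$-th anchor. Let $N=\sum_rN_r$. The number $\nu$ of negative arms pulled satisfies
$$\nu\le\sum_rN_r\,\mathbf 1\{X_i=0\text{ for all }i\in P\setminus Q_r\},$$
so $\mathbb E[\nu X^*]\le\Delta\Psi^*$. Exploitation lasts $T-m-\nu$ rounds. On the event $X^*>0$, it therefore contributes at least $T\,M(P)-m-\Delta\Psi^*$.

On the event $X^*=0$, it contributes at least $\frac12(T-m-n)q^m\chi$, where $\chi=\mathbb E[1-(1-n^{-2})^{\min(N,n)}]$. By the Bonferroni inequalities,
$$n^{-2}\big(m\Delta-\mathbb E(N-n)^+-\tfrac12\big)\le\chi\le 1/n.$$
Also $\mathbb E(N-n)^+\le\mathbb E[N^2]/(4n)\le m^2\Delta/B^2$, because $\mathbb E[N^2]\le3m^2\Delta^2$. This contribution is thus at least $m\Lambda\Delta-2m^2\Delta/B^2-2$.

The total error is at most $m+2+2m^2\Delta/B^2\le5m^2\Delta/B^2\le\Delta/(10B)$, which proves (12).

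**Step 5: recovering the cost.** The number $R_0=T\,M(P)+\Delta(m\Lambda-\Psi_0)$ is computable in polynomial time. By (11) and (12),
$$\Big|\,T\cdot\mathrm{OPT}_T-R_0+\frac\Delta B\,\mathrm{cost}^*\Big|\le\frac{\Delta}{8B}.$$
Since $K\le2B^{s+2}$, we have $K^{1-\varepsilon}\le2B^{s-2}\le\Delta/(8B)$.

Simulate the assumed algorithm $4T^2$ times. By Chebyshev's inequality, with probability at least $3/4$ the average total reward is within $1\le\Delta/(8B)$ of its expectation. We then know $\mathrm{cost}^*$ to within $3/8$, and rounding recovers it. Hence $\mathrm{NP}\subseteq\mathrm{BPP}$. ∎
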